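# ON THE DIVERGENCE OF NEWTON-LIKE METHODS UNDER LOCALIZED MAJORANT CONDITIONS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the iteration

$$z_{n+1}=z_n-\tau A(z_n)^{-1}(F(z_n)+G(z_n)),\qquad 0<\tau\le 1, \tag{1}$$

for the equation

$$H(x):=F(x)+G(x)=0. \tag{2}$$

The operators $F$ and $G$ map a closed ball $\bar U(z^0,R)$ of a Banach space into a Banach space. We take $F$ to be of class $C^1$ and $G$ to be continuous. The bounded linear operator $A(x)$ depends continuously on $x$ and approximates $F'(x)$. The usual Newton-like method is the case $\tau=1$.

Fix $1\le K\le\infty$. An ordered pair $(x,y)$ of points of the ball is called *admissible* if

$$\|y-x\|\le R-\|x-z^0\|\quad\text{and}\quad \|y-x\|\le K(R-\|y-z^0\|), \tag{3}$$

the second inequality being dropped when $K=\infty$. Suppose that $A(z^0)$ is invertible and that every admissible pair satisfies

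$$\|A(z^0)^{-1}(A(x)-A(z^0))\|\le B_1(\|x-z^0\|), \tag{4}$$

$$\|A(z^0)^{-1}(F'(y)-A(x))\|\le B_2(\|x-z^0\|+\|y-x\|)-B_1(\|x-z^0\|), \tag{5}$$

$$\|A(z^0)^{-1}(G(y)-G(x))\|\le k\|y-x\|. \tag{6}$$

Throughout,

(a) $k\ge0$, the functions $B_1,B_2$ are continuous on $[0,R]$, and $B_1$ is strictly increasing with $B_1(0)=0$;

(b) for each $t\ge0$, the function $r\mapsto B_2(r+t)-B_1(r)$ is nonnegative and nondecreasing.

Put

$$a=\|A(z^0)^{-1}H(z^0)\|>0,\qquad \alpha(r)=a-(1-k)r+\int_0^rB_2(t)\,dt. \tag{7}$$

The study of (1) goes back to Zincenko [8], and conditions of this type to Zabrejko and Nguen [7] and to Chen and Yamamoto [4]. Sufficient conditions for convergence were later weakened by means of finer majorizing sequences [2] and restricted domains [3]. For Newton's method, Wang [6] and Ferreira and Svaiter [5] use the pairs that correspond to $K=\infty$.

Argyros [1] imposes his conditions only when $x,y\in\bar U(z^0,r)$ and $\|x-y\|\le R-r$. This is the case $K=1$. If $B_1'>0$ and $B_2(0)=0$, our assumptions with $K=1$ imply his, with majorants that do not depend on their first variable. (He requires (5) along segments, which follows because the points $y$ admissible for a given $x$ form a convex set containing $x$.) Theorem 1 of [1] asserts that $\alpha(R)\le0$ then gives convergence for $\tau=1$, from $z^0$ and from a domain around it.

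We show that this assertion is false, and we determine how much localization the method tolerates. Let

$$c=\frac K{K+1}\quad(c=1\text{ if }K=\infty),\qquad \theta=\frac{1-k-B_2(R)}{1-B_1(R)}. \tag{8}$$

Suppose that $K<\infty$, $B_1(R)<B_2(R)<1-k$ and $\tau\theta>c$. For *every* such choice of majorants we construct a system in $\mathbb R^3$, with the maximum norm and with $\alpha(R)<0$, for which the iteration started at $z^0$ leaves the ball. For $\tau=1$ it can instead be trapped in a cycle inside the ball if and only if $k+B_2(R)+2B_1(R)>1$. Two sharp statements follow.

- Conditions (4)–(6) and $\alpha(R)\le0$ guarantee convergence from $z^0$ for all majorants if and only if $\tau\le K/(K+1)$. Thus the hypotheses of [1] support exactly the half step, and no finite $K$ supports the full step.
- For $K=\tau=1$, $B_1(r)=br$ and $B_2(r)=br+\varepsilon$, convergence is guaranteed if and only if $\varepsilon=0$ or $2(k+\varepsilon)+bR\ge1$.

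We know of no earlier counterexample or necessary condition of this kind. We end with a scalar equation for which the error bounds of [1] already fail.

## 2. Convergence and Divergence Results

We may assume that $z^0=0$ and $A(0)=I$. Suppose that $\alpha(R)\le0$. The function $\alpha$ is strictly convex. Let $t^*$ be its first zero and $r^*$ its minimum point in $[0,R]$. For $t^*\le\rho\le r^*$ and $0\le r<\rho$ define

$$v(r)=\alpha(r)-\alpha(\rho),\qquad u(r)=\frac{v(r)}{1-B_1(r)},\qquad r_{n+1}=r_n+\tau u(r_n). \tag{9}$$

Since $v(r)=\int_r^\rho(1-k-B_2)$, we have $0<u(r)<\rho-r$. Hence $r_n$ increases to $\rho$ for every $r_0\in[0,\rho)$.

The first theorem is the usual majorant induction of [4], together with a check that consecutive iterates form an admissible pair. That check is missing in [1].

**Theorem 1.** *Let $\alpha(R)\le0$. Assume either that $z_0=z^0$ and $r_0=0$, or that $\tau=1$, $\|z_0-z^0\|\le r_0<\rho$ and $\|A(z_0)^{-1}H(z_0)\|\le u(r_0)$. If*

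$$r_{n+1}-r_n\le c(R-r_n),\qquad n\ge0, \tag{10}$$

*then* (1) *is well defined and converges to a solution $x^*$ of* (2), *with*

$$\|z_{n+1}-z_n\|\le r_{n+1}-r_n,\qquad \|x^*-z_n\|\le\rho-r_n. \tag{11}$$

*Condition* (10) *holds if $\tau\le c$, and also if $\rho\le cR$.*

*Proof.* Suppose that $\|z_n\|\le r_n$ and $\|H(z_n)\|\le v(r_n)$, and put $\Delta=r_{n+1}-r_n$. By (4), $\|A(z_n)^{-1}\|\le(1-B_1(r_n))^{-1}$, so $\|z_{n+1}-z_n\|\le\Delta$. For finite $K$, condition (10) says that $\Delta\le K(R-r_{n+1})$. Therefore $(z_n,y)$ is admissible for every $y\in[z_n,z_{n+1}]$. From (5), (6) and (b),

$$\|H(z_{n+1})\|\le(1-\tau)v(r_n)+\int_{r_n}^{r_{n+1}}\bigl(k+B_2(t)-B_1(r_n)\bigr)\,dt=v(r_{n+1}).$$

The induction starts at $z^0$ because $a\le v(0)$. When $\tau=1$, its first step needs only $\|z_0\|\le r_0$ and $\|z_1-z_0\|\le u(r_0)$. Convergence and (11) follow. The last assertion follows from $u(r)<\rho-r$. ∎

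The same proof allows $\tau$ to vary in $[c,1]$. If $\alpha(R)<0$, we may therefore take $\rho=t^*<R$, make finitely many steps from $z^0$ with $\tau=c$, and continue with $\tau=1$.

**Proposition.** *Let $\tau=1$ and $k+B_2(R)+2B_1(R)\le1$. Then* (1) *has no cycle of period greater than one in the ball. If the inequality is strict, every orbit that stays in the ball converges to a solution.*

*Proof.* Every pair $(y,y)$ is admissible, so (4) and (5) give $\|F'(y)-I\|\le B_2(R)$. Thus $\|F'(y)-A(x)\|\le B_2(R)+B_1(R)$ for all $x,y$, with strict inequality for $y$ near $x$. The operator $G$ is locally $k$-Lipschitz in the open ball, and hence $k$-Lipschitz in the closed ball. If $H(z_n)\ne0$ and $z_{n+1}$ lies in the ball, it follows that

$$\|H(z_{n+1})\|<\frac{k+B_2(R)+B_1(R)}{1-B_1(R)}\,\|H(z_n)\|.$$

This gives both assertions. ∎

Our main result goes in the opposite direction.

**Theorem 2.** *Let $1\le K<\infty$, $B_1(R)<B_2(R)<1-k$ and $\tau\theta>c$. Give $\mathbb R^3$ the maximum norm.*

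(i) *There are $F,G,A$ on $\bar U(0,R)\subset\mathbb R^3$, satisfying* (4)–(6) *and $\alpha(R)<0$, such that* (1) *leaves $\bar U(0,R)$ for every $z_0$ in a neighbourhood of $0$.*

(ii) *If also $\tau=1$ and $k+B_2(R)+2B_1(R)>1$, there are $F,G,A$ satisfying the same conditions such that, for every $z_0$ in a neighbourhood of $0$, the orbit stays in $U(0,R)$ and ends in a cycle of period two.*

In the construction, the first coordinate follows the majorizing sequence towards the sphere. The third coordinate exploits the last part of a step, where (5) is not available, to fall slightly behind. The second coordinate stores these delays. Eventually the steps are much longer than the distance to the sphere, and (5) no longer controls them.

From now on $\|\cdot\|$ is the maximum norm, $t^+=\max(t,0)$, and $e_1,e_2,e_3$ are the unit vectors. The norm of a matrix is the largest $\ell_1$-norm of its rows, so (4)–(6) can be checked row by row. If $\|o\|=R$, then $R-\|x\|\le\|x-o\|$. Hence every admissible pair satisfies

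$$\|y-o\|\le2\|x-o\|,\qquad \|x-o\|\le(K+1)\|y-o\|. \tag{12}$$

We need two standard devices, a logarithmic cutoff and a mollification.

**Lemma 1.** *For $K<\infty$ and $\delta>0$ there is $\Lambda\ge3$ with the following property. If $\|o\|=R$ and $s>0$, there is a smooth $\chi_{o,s}:\mathbb R^3\to[0,1]$, equal to $1$ on $\bar U(o,s)$ and to $0$ outside $U(o,\Lambda s)$, such that the functions $\phi^j_{o,s}(x)=\chi_{o,s}(x)(x_j-o_j)$ satisfy*

$$\|\nabla\phi^j_{o,s}(y)-\chi_{o,s}(x)e_j\|_1\le\delta$$

*for all admissible $(x,y)$.*

*Proof.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. Put

$$\chi_{o,s}(x)=\chi_0\left(\frac{\log(\|x-o\|_2/s)}{\log\Lambda}\right),\qquad \chi_{o,s}(o)=1.$$

Then $(y_j-o_j)\nabla\chi_{o,s}(y)=O(1/\log\Lambda)$. By (12), also $\chi_{o,s}(y)-\chi_{o,s}(x)=O(1/\log\Lambda)$. The constants depend only on $K$ and $\chi_0$. ∎

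**Lemma 2.** *Let $Q:\mathbb R^3\to\mathbb R$ be Lipschitz, let $\Sigma$ be a finite set, and let $\delta,\xi>0$. There is a smooth function which agrees with $Q$ on $\Sigma$ and whose gradient at each $y$ has $\ell_1$-norm at most $(1+\delta)\operatorname{Lip}(Q|_{U(y,\xi)})$.*

*Proof.* For $z\in\Sigma$ fix smooth functions $b_z$ with $b_z(z)=1$ and with disjoint supports contained in $U(z,\xi/2)$. Let $Q_t$ be a mollification of $Q$ of radius $t<\xi/2$. If $y\in\operatorname{supp}b_z$, then $|Q(z)-Q_t(z)|\le t\operatorname{Lip}(Q|_{U(y,\xi)})$. So $Q_t+\sum_z(Q(z)-Q_t(z))b_z$ has the required properties for small $t$. ∎

*Proof of Theorem 2.*

**Step 1. Constants.** Put

$$\beta=B_1(R),\qquad \varepsilon=B_2(R)-\beta,\qquad \kappa=\frac{\varepsilon+k}{1-\beta}=1-\theta,\qquad \gamma=1-\tau+\tau\kappa .$$

The hypotheses give $1-\tau<\gamma<1-c\le1/2$. Choose $h,t_1$ with $\gamma<h<t_1<1-c$, and set $t_0=t_1-h$ and $C=3/\kappa$. Fix an integer $m\ge1$ such that

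$$4\gamma^m\le t_0,\qquad (C+2)(1-\tau)^m\gamma^{1-m}\le\tfrac12(h-\gamma). \tag{13}$$

Let $t_2=3\gamma^{1-m}$. Let $\psi$ be the function that vanishes outside $[t_0,t_2+h]$, equals $h$ on $[t_1,t_2]$, and has slopes $1$ and $-1$ on the two remaining intervals.

Next take $\eta>0$ sufficiently small. The constants in $O(\cdot)$ below depend only on the numbers already fixed. Put

$$\delta=\eta^2,\quad \beta'=\beta-\delta,\quad \varepsilon'=\varepsilon-3\delta,\quad \eta'=(1-\beta')\eta,\quad \kappa'=\frac{\varepsilon'+k}{1-\beta'}=\kappa+O(\eta^2).$$

Take $\Lambda$ from Lemma 1. Until the last step we use $a=a^*:=\int_0^R(1-k-B_2)$, so that $\alpha(R)=0$ and $t^*=r^*=R$. Choose $0<s<a^*$ so small that $(K+1)\Lambda s<R$ and

$$B_1(r)\ge\beta',\quad B_2(r)-B_1(r)\ge\varepsilon-\delta\qquad\text{for }r\ge R-(K+1)\Lambda s. \tag{14}$$

**Step 2. A preliminary system.** Let $o=(R,0,0)$ and $\chi=\chi_{o,s}$, and define

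$$E(x)=\min(\|x-o\|,s),\qquad \ell(x)=c(R-x_1)+(1-c)x_2.$$

Both functions are $1$-Lipschitz. For an admissible pair we have $K(R-y_1)\ge\|y-x\|$. Together with (12), this gives

$$(1-c)x_2\le\ell(y)\le2\|x-o\|. \tag{15}$$

Step 4 will supply a $1$-Lipschitz function $\Psi$ with $0\le\Psi(t)\le t^+$, and a continuous $\sigma:\mathbb R^3\to[0,1]$. Put

$$\Phi=\min(\Psi\circ\ell,\ s-E),\qquad Q_2=\varepsilon'E,\qquad Q_3=(\varepsilon'-\eta')E+\eta'\Phi.$$

Note that $\Phi=\Psi\circ\ell$ on $\bar U(o,s/2)$. Define

$$F_1=x_1-a^*-\int_0^{x_1}B_2(t^+)\,dt,\qquad G_1=-kx_1^+,$$

$$F_j=(1-\beta'\chi)x_j-Q_j,\qquad G_j=-kE\qquad(j=2,3),$$

$$A=\operatorname{diag}\bigl(1-B_1(x_1^+),\ \ 1-\beta'\chi,\ \ 1-\beta'\chi+\eta'\sigma\bigr).$$

The iteration uses only the values of these operators, so we can postpone smoothing $F$ until Step 5.

Start at $z_0=0$ and write $z_n=(r_n,p_n,q_n)$, $g_n=R-r_n$ and $E_n=E(z_n)$. The first coordinates are given by (9) with $\rho=R$. Hence $g_n\downarrow0$ and $g_{n+1}/g_n\to1-\tau\theta=\gamma$.

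**Step 3. The recursion near $o$.** First take $\Psi=0$ and $\sigma=0$. For $j=2,3$, one step replaces $x_j$ by

$$(1-\tau)x_j+\tau\,\frac{Q_j+kE}{1-\beta'\chi},$$

and the last fraction lies in $(0,\kappa'E]$. Thus $0<p_n,q_n\le s$ for $n\ge1$. For large $n$ we therefore have $z_n\in\bar U(o,s)$ and $E_{n+1}\le E_n/2$. Eventually

$$E_n<s/4,\qquad |g_{n+1}-\gamma g_n|\le\eta^2g_n.$$

From then on, allow arbitrary values $\Psi_n=\Psi(\ell(z_n))\in[0,E_n]$ and $\sigma_n=\sigma(z_n)\in\{0,1\}$. The coordinates remain positive, and

$$\begin{aligned}p_{n+1}&=(1-\tau)p_n+\tau\kappa'E_n,\\ q_{n+1}&=(1-\tau)q_n+\tau\kappa'E_n+\tau\eta f_n,\end{aligned} \tag{16}$$

where

$$f_n=\Psi_n-E_n+\frac{\sigma_n}{1+\eta}\bigl(q_n-(\kappa'-\eta)E_n-\eta\Psi_n\bigr),\qquad |f_n|\le2E_n.$$

Since $\gamma<1/2$, the inequality $E_{n+1}\le E_n/2$ persists.

Put $d_n=\max(|q_n-p_n|,\,g_n-p_n)/p_n$. Then $p_n\le E_n\le(1+d_n)p_n$, and (16) yields

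$$d_{n+1}\le\frac{(1-\tau)d_n+2\tau\eta(1+d_n)}{1-\tau+\tau\kappa'}.$$

The right side is an increasing affine contraction in $d_n$, with fixed point $2\eta/(\kappa'-2\eta)<C\eta$. So the orbit with $\Psi=\sigma=0$ reaches an index $n_0$ with $d_{n_0}\le C\eta$. Whatever the later values of $\Psi_n$ and $\sigma_n$, for $n\ge n_0$ we have

$$|q_n-p_n|\le C\eta p_n,\qquad E_n=(1+O(\eta))p_n,\qquad p_{n+1}=(1+O(\eta))\gamma p_n\le p_n/2. \tag{17}$$

Continue with $\Psi=\sigma=0$ up to an index $n_1\ge n_0$ such that $p_{n_1}\le\ell(z_i)$ for all $i<n_0$. Then

$$\ell(z_i)\ge(1-c)p_n\qquad(n\ge n_1,\ i\le n). \tag{18}$$

**Step 4. The ratio $p_n/g_n$ can be made arbitrarily large.** Starting at $n_1$, we proceed in blocks of $3m$ steps. At the beginning $n$ of a block, put $T=\gamma^{2m}p_n$ and add the function $T\psi(\cdot/T)$ to $\Psi$. Prescribe $\sigma_i=1$ for $n+m<i\le n+2m$, and $\sigma_i=0$ at the other indices of the block.

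By (13), the support of the new summand lies below $4\gamma^{m+1}p_n<(1-c)p_n$. By (18), the earlier iterates are therefore unchanged. The support lies above $E_{n+3m}$, because $t_0T\ge4\gamma^mT$ and $E_{n+3m}=(1+O(\eta))\gamma^mT$. Hence different blocks have disjoint supports, and $\Psi$ has the properties required in Step 2.

For $n+m<i\le n+2m$, (17) shows that $z_i$ belongs to the open set

$$V_T=\{x:\ (1-c)x_2>t_1T,\ \ 2\|x-o\|<t_2T,\ \ \|x-o\|<s/4\}.$$

By (12) and (15),

$$\Phi=hT\text{ near }y\quad\text{whenever }x\in V_T\text{ and }(x,y)\text{ is admissible}. \tag{19}$$

For these $m$ indices we thus have $\Psi_i=hT$ and $f_i=hT-\kappa p_i+O(\eta T)$. Consider

$$W_i=q_i-(1-\eta)p_i-\eta hT.$$

Substitution in (16) gives

$$W_{i+1}=(1-\tau)W_i+O(\eta^2T)\qquad(n+m<i\le n+2m).$$

By (17), $|W_{n+m+1}|\le(C+2)\gamma^{1-m}\eta T+O(\eta^2T)$. At the index $j=n+2m+1$, condition (13) therefore gives

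$$|W_j|\le\tfrac12(h-\gamma)\eta T+O(\eta^2T).$$

Since $p_j=(1+O(\eta))\gamma T\le T/2$, we obtain

$$q_j-p_j=W_j+\eta hT-\eta p_j\ge\tfrac12(h-\gamma)\eta T-O(\eta^2T)\ge\tfrac12(h-\gamma)\eta p_j.$$

Now $E_j\ge q_j$. By (16), the step from $j$ to $j+1$ multiplies $p/g$ by at least

$$1+\tfrac12\tau\kappa(h-\gamma)\eta-O(\eta^2).$$

Each of the other $3m-1$ steps multiplies it by at least $1-O(\eta^2)$, because $E_i\ge p_i$. For small $\eta$, every block therefore multiplies $p/g$ by at least a fixed number greater than one.

Stop after finitely many blocks, at an index $N-1$, and put $\sigma_{N-1}=\sigma_N=0$. With $\eta,\Lambda,s$ fixed, we can make $p_N/g_N$ as large as we wish. Moreover, $\Phi=0$ on $\bar U(o,E_{N-1})$.

Choose a continuous $\sigma$ with the prescribed values, supported in small closed neighbourhoods of the iterates at which $\sigma_i=1$. Take these neighbourhoods inside the corresponding sets $V_T$ and disjoint from $\bar U(o,E_{N-1})$.

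**Step 5. Verification of (4)–(6).** We make three changes, none of which alters $z_0,\dots,z_N$.

First, for part (ii) only, replace $E$ by $\max(E,E_{N-1})$ in $Q_2,Q_3,G_2,G_3$, leaving $\Phi$ as it is. For large $N$ this does not change the values at $z_0,\dots,z_{N-1}$.

Second, smooth $Q_2$ and $Q_3$ by Lemma 2, with $\Sigma=\{z_0,\dots,z_N\}$ and a small $\xi<E_{N-1}/4$. Then $\|\nabla Q_j\|_1\le(1+\delta)\varepsilon'$ everywhere, and $\nabla Q_j=0$ outside $U(o,2s)$. By (19) and compactness, we can choose $\xi$ so that

$$\|\nabla Q_3(y)\|_1\le(1+\delta)(\varepsilon'-\eta')$$

whenever $(x,y)$ is admissible and $\sigma(x)\neq0$.

Third, put $\bar r=r_{N-1}$ and $\bar x=\min(x_1^+,\bar r)$, and replace the first row by

$$F_1=x_1-a^*-\int_0^{x_1}\varphi(t)\,dt,\qquad G_1=-k\bar x,\qquad A_{11}=1-B_1(\bar x).$$

Here $\varphi(t)=B_2(t^+)$ for $t\le\bar r$. It then decreases linearly to $B_1(\bar r)$ on a short interval that ends before $R-2g_N$, and remains constant afterwards. There is room for this because $2g_N<g_{N-1}$. Note that

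$$-H_1(z_N)=(1-\tau)\alpha(\bar r)+\int_{\bar r}^{r_N}\bigl(\varphi(t)-B_1(\bar r)\bigr)\,dt\ge0. \tag{20}$$

Now $F$ is $C^1$, $G$ is $k$-Lipschitz, and $A$ is continuous with $A(0)=I$. Also $H_1(0)=-a^*$ and $|H_2(0)|,|H_3(0)|<s<a^*$. Condition (4) follows from $\bar x\le\|x\|$ and (14).

To check (5), let $(x,y)$ be admissible and put $d=\|y-x\|$. In the first row we have $B_1(\bar y)\le\varphi(y_1)\le B_2(\bar y)$ and $|\bar y-\bar x|\le d$. Hence

$$\varphi(y_1)-B_1(\bar x)\le B_2(\bar x+d)-B_1(\bar x).$$

The opposite difference is positive only if $\bar y<\bar x$, and it is then at most $B_2(\bar y+d)-B_1(\bar y)$. By (b), both bounds are at most $B_2(\|x\|+d)-B_1(\|x\|)$.

Rows two and three of $F'(y)-A(x)$ vanish unless $x$ or $y$ lies in $\bar U(o,\Lambda s)$. In that case (12) and (14) show that the right side of (5) is at least $\varepsilon-\delta$. By Lemma 1, each of these rows has norm at most

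$$\delta+(1+\delta)\varepsilon'\le\varepsilon-\delta.$$

In the third row, the term $\eta'\sigma(x)$ is absorbed by the smaller bound on $\nabla Q_3(y)$. This proves (5).

**Step 6. Leaving the ball.** Let $\mu=\min(\beta,\varepsilon)/4$. Add $\mu\omega(x)(e_1+e_2)$ to the first row of $A(x)$, where $\omega$ is continuous, $0\le\omega\le1$, $\omega(z_N)=1$, and the support of $\omega$ is a small neighbourhood of $z_N$.

On this support the first row of $A(x)-I$ still has norm $B_1(\bar r)$, so (4) holds. Every admissible $y$ has $y_1\ge2x_1-R$, and hence $\varphi(y_1)=B_1(\bar r)$. The first row of $F'(y)-A(x)$ therefore has norm at most $2\mu\le\varepsilon-\delta$, so (5) holds.

The step $\Delta=z_{N+1}-z_N$ satisfies $\Delta_2\le-p_N/2$ by (17). By (20),

$$(1-B_1(\bar r)+\mu)\Delta_1+\mu\Delta_2=-\tau H_1(z_N)\ge0.$$

Thus $\Delta_1\ge\mu p_N/2$. This exceeds $g_N$ when $N$ is large, and then $\|z_{N+1}\|>R$.

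**Step 7. The cycle.** Assume the hypotheses of (ii) and omit Step 6. In $V=U(o,\frac34E_{N-1})$ the functions $Q_j,G_j$ $(j=2,3)$ are constant. Since $\tau=1$, in $V$ we have

$$H_2=(1-\beta')(x_2-p_N),\qquad H_3=(1-\beta')(x_3-q_N),\qquad A_{22}=A_{33}=1-\beta'.$$

Put $L=4\Lambda g_N$, $o'=(R,p_N,q_N)$ and $o''=o'+Le_2$. We have $\|o'-o\|\le E_{N-1}/2$. For large $N$, the ball $\bar U(o'',2(K+1)\Lambda L)$ therefore lies in $V$. Define

$$S=\phi^2_{o',2g_N}+\phi^2_{o'',2g_N}-\phi^2_{o'',2L},\qquad \lambda=\chi_{o'',2L}-\chi_{o',2g_N}-\chi_{o'',2g_N}.$$

The two small cutoffs are nonzero on disjoint subsets of $\bar U(o'',2L)$, so $0\le\lambda\le1$. By Lemma 1, $\|\nabla S(y)+\lambda(x)e_2\|_1\le3\delta$ for admissible pairs.

Let $k'=k/(1+3\delta)$ and $\nu=1-\beta'-k'\in(0,1)$. Replace

$$F_2\ \text{ by }\ F_2-\nu S,\qquad G_2\ \text{ by }\ G_2-k'S,\qquad A_{22}\ \text{ by }\ A_{22}+\min(\nu\lambda,2\beta').$$

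The changes take place inside $V$, so $z_0,\dots,z_N$ are unchanged. The new $G_2$ is still $k$-Lipschitz on the ball, and $|A_{22}-1|\le\beta'$ in $V$. Thus (4) and (6) hold.

By (12), every admissible pair affected by the change lies in $V$. For such a pair, the second row of $F'(y)-A(x)$ has norm at most

$$(\nu-2\beta')^++3\delta=(1-k-3\beta)^++O(\delta).$$

The hypothesis of (ii) says that $1-k-3\beta<\varepsilon$. So this bound is at most $\varepsilon-\delta$ for small $\eta$, and (5) holds.

For $x_1>R-2g_N$, the function $H_1$ is affine with slope $A_{11}$. By (20), its zero $t^\circ$ lies in $[r_N,R)$, provided the interval on which $\varphi$ decreases is short enough. On $U'=U(o',2g_N)$ we have $S=L$ and $\lambda=0$. On $U''=U(o'',2g_N)$ we have $S=\lambda=0$. Within the ball, one step of (1) therefore sends

$$U'\ \text{ to }\ (t^\circ,p_N+L,q_N)\in U'',\qquad U''\ \text{ to }\ (t^\circ,p_N,q_N)\in U'.$$

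Since $z_N\in U'$, the orbit ends in a cycle of period two.

**Step 8. Strictness.** In either construction, add a small positive constant to $F_1$. This preserves (4)–(6) and lowers $a$, so that $\alpha(R)<0$. The points $z_0,\dots,z_N$ lie in the open ball, and the iterates up to $z_{N+1}$ depend continuously on this constant and on $z_0$. Hence the exit in Step 6 persists. In Step 7 the iteration map remains constant on $U'$ and on $U''$, with values in $U''$ and $U'$ inside the open ball. Hence the cycle persists too. ∎

The proof in [1] uses $\alpha'(r^*)=0$, although this is not among its hypotheses. Adding it does not rescue the theorem. Since our examples have $\alpha(R)<0$, we may add to $B_2$ a continuous nondecreasing function that is supported near $R$, has arbitrarily small integral, and makes $k+B_2(R)>1$. The same operators satisfy the new hypotheses, and now $r^*<R$ and $\alpha'(r^*)=0$.

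## 3. Applications

**Corollary 1.** *Fix $1\le K\le\infty$ and $0<\tau\le1$. Conditions* (4)–(6) *and $\alpha(R)\le0$ imply that* (1), *started at $z^0$, is well defined and convergent, for all majorants and all Banach spaces, if and only if $\tau\le c$.*

*Proof.* Sufficiency is contained in Theorem 1. If $\tau>c$, take $R=1$, $k=0$, $B_2(r)=r/2$ and $B_1(r)=br$ with $0<b<1/2$. Then $\theta=1/(2-2b)$ tends to $1$ as $b\to1/2$, and Theorem 2 applies for $b$ close to $1/2$. ∎

For $K=\tau=1$, these majorants satisfy all the requirements of [1]. With them the iteration can leave the ball for every $0<b<1/2$, and it can cycle for every $1/4<b<1/2$. These examples have $G=0$.

Next consider the majorants that arise when $A$ is $b$-Lipschitz and differs from $F'$ by at most $\varepsilon$. They are covered by the variant with additive constants stated after Theorem 1 in [1].

**Corollary 2.** *Let $K=\tau=1$, $B_1(r)=br$ and $B_2(r)=br+\varepsilon$, with $b>0$ and $\varepsilon\ge0$.*

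(i) *If $\varepsilon=0$ or $2(k+\varepsilon)+bR\ge1$, then Theorem* 1 *holds with $\rho=r^*$ without assuming* (10).

(ii) *In every other case there is a system with $\alpha(R)<0$ whose orbit from $z^0$ leaves the ball. There is one whose orbit ends in a cycle of period two if and only if $k+\varepsilon+3bR>1$.*

*Proof.* If $\varepsilon=0$, then (5) gives $A=F'$. The operators $F'$ and $G$ are locally Lipschitz in the open ball, with constants $b$ and $k$, and hence Lipschitz in the closed ball. So (4)–(6) hold with $K=\infty$, and Theorem 1 applies with $c=1$.

Suppose that $2(k+\varepsilon)+bR\ge1$. Either $r^*=R$ or $k+\varepsilon+br^*=1$, so $2(k+\varepsilon)+br^*\ge1$. Therefore

$$u(r)=(r^*-r)\,\frac{1-k-\varepsilon-b(r+r^*)/2}{1-br}\le\frac{r^*-r}2,$$

which implies (10).

In the remaining case $\varepsilon>0$, $k+B_2(R)<1$ and $\theta>1/2$. Theorem 2 and the Proposition give (ii). ∎

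For general majorants there are cases in which neither (10) nor the hypotheses of Theorem 2 hold, and we do not decide them. Nor do we decide whether divergence can occur for a Hilbert norm. The error bounds, however, fail even on the real line.

Take $z^0=0$, $R=K=\tau=1$, $G=0$, and

$$F(x)=x-0.999+0.01\bigl((x-0.9)^+\bigr)^2,\qquad A(x)=1-0.001x+0.01(x-0.8)^+.$$

On $[-1,1]$ we have $|A(x)-1|\le0.001|x|$. An admissible pair satisfies $2y\le1+x$, and consequently

$$1-A(x)\le F'(y)-A(x)\le0.001x.$$

Thus (4)–(6) hold with $B_1(r)=0.001r$, $B_2(r)=0.002r$ and $k=0$. Here

$$\alpha(r)=0.999-r+0.001r^2,\qquad t^*=r^*=1.$$

The choice $z_0=r_0=0.8$ is allowed in [1], since

$$|A(z_0)^{-1}F(z_0)|=\frac{0.199}{0.9992}<\frac{0.19964}{0.9992}=u(r_0).$$

One step gives $z_1=0.999159\ldots$, $r_1=0.999799\ldots$ and $F(z_1)=2.576\ldots\cdot10^{-4}$. Since $F'$ and $A$ are positive and at most $1.002$,

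$$\min\bigl(|z_2-z_1|,\ |x^*-z_1|\bigr)>2.57\cdot10^{-4},\qquad r_2-r_1<r^*-r_1<2.01\cdot10^{-4}.$$

Both estimates in (11), which are (16) and (17) of [1], therefore fail at $n=1$.
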